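# The Bézout Bound for Real Realisations of Rigid Graphs Is Nearly Sharp in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

With generic bar lengths, a minimally rigid graph on $N$ vertices has finitely many realisations in $\mathbb R^n$ up to the Euclidean group $\mathrm E(n)$. By Bézout's theorem, the largest possible number grows at most exponentially in $N$, with base $2^n$. We prove that this base is correct up to a factor polynomial in $n$, even if only real realisations are counted. The construction writes distance constraints as scalar products and lets a lattice of translations act on their arguments by mutually adjoint matrices. Almost every bar then doubles the number of real solutions.

## 1 Introduction

Let $M_n(N)$ be the largest number of non-congruent realisations in $\mathbb R^n$ of a minimally rigid graph with $N$ vertices and generic bar lengths. The problem of determining its growth goes back to Borcea and Streinu (2004), whose upper bound has base $2^n$. Bartzos, Emiris and Tzamos (2023) reduced the base, to about $3.46$ in the plane and $6.32$ in space.

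Lower bounds have come from gluing small graphs with many realisations. This gives the bases $2.378$ and $2.655$ for $n=2,3$ (Bartzos et al., 2021), and somewhat larger ones for complex realisations (Grasegger et al., 2020). For general $n$, repeatedly adding vertices of degree $n$ gives base $2$. We know of no earlier lower bound, real or complex, whose base grows exponentially with $n$.

We close this exponential gap by proving, for an absolute constant $C$ and all $n\ge3$,

$$
\frac{2^n}{n^{C}}\;\le\;\liminf_{N\to\infty}M_n(N)^{1/N}\;\le\;\limsup_{N\to\infty}M_n(N)^{1/N}\;\le\;\frac{2^{n+1}}{(\pi n)^{1/4}}. \tag{1}
$$

The lower bound is the new result. Its construction has an analogue in the principle behind the equivariant spherical neurons of Melnyk, Felsberg and Daniilidis (2026): once a sphere constraint is a scalar product of homogeneous vectors, translations can act on it by non-orthogonal matrices. Our contributions are the following:

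- We realise bilinear systems in dimension $n-2$ as minimally rigid frameworks in $\mathbb R^n$ (Section 3.1).
- We use a linear representation of translations to turn the plays of a combinatorial game into distinct real solutions of such a system (Section 3.2).
- We construct games in which almost every edge contributes a free binary choice, which yields (1) (Sections 3.3–3.5).

## 2 Background

### 2.1 Rigid Graphs and Their Realisations

Consider a simple graph with $N>n$ vertices and $nN-\binom{n+1}2$ edges, also called bars. It is *minimally rigid* in $\mathbb R^n$ if the map

$$
(\mathbf p_v)_v\longmapsto\big(\|\mathbf p_u-\mathbf p_v\|^2\big)_{uv\in E} \tag{2}
$$

has a surjective differential at some point (Asimow and Roth, 1978). At a point whose vertices affinely span $\mathbb R^n$, surjectivity means that every infinitesimal motion preserving the bar lengths is an infinitesimal isometry.

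A *realisation* of given lengths is a preimage of their squares under (2). The lengths are *generic* if they are algebraically independent over $\mathbb Q$. Their squares then form a regular value of (2).

### 2.2 Distances as Scalar Products

Perwass et al. (2003) represent a point $\mathbf x$ and a sphere with centre $\mathbf c$ and radius $r$ by

$$
\mathbf X=\big(\mathbf x,-1,-\tfrac12\|\mathbf x\|^2\big),\qquad \mathbf S=\big(\mathbf c,\tfrac12(\|\mathbf c\|^2-r^2),1\big). \tag{3}
$$

A bar of length $r$ between $\mathbf x$ and $\mathbf c$ is then the bilinear equation $\mathbf X^\top\mathbf S=0$. Euclidean motions act on the two arguments by matrices satisfying $\mathbf Q_X^\top\mathbf Q_S=\mathbf I$. Building on this identity, Melnyk et al. (2026) append a homogeneous coordinate to a bank of spheres and obtain a linear, non-orthogonal representation of translations on its output.

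We also use a bilinear form, a homogeneous coordinate and an adjoint action. Our translations, however, belong to an auxiliary lattice, and we represent them by diagonal matrices where theirs are unipotent.

### 2.3 Entropy and Concentration

Entropy $H$ is measured in bits, and $H_2$ is the binary entropy function. Besides subadditivity, concavity and Hoeffding's inequality, we use three standard facts.

- If each of finitely many discrete variables belongs to exactly two members of a family of subsets, their joint entropy is at most half the sum of the entropies of those subsets (Shearer's inequality; Chung et al., 1986).
- An integer-valued variable of variance $v$ has entropy at most $\frac12\log_2\big(2\pi e(v+\frac1{12})\big)$ (Cover and Thomas, 1991).
- If a function $F$ of $s$ independent variables changes by at most $1$ when one variable changes, then $\mathbb P(|F-\mathbb EF|>a)\le2e^{-2a^2/s}$ (McDiarmid, 1989).

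### 2.4 The Upper Bound

For completeness, we derive the upper bound in (1) by the orientation method of Bartzos, Emiris and Schicho (2020).

Number the vertices $1,\dots,N$. After an isometry, $\mathbf p_v$ lies in the span of the first $n_v=\min(v-1,n)$ basis vectors. As in (3), introduce $\|\mathbf p_v\|^2$ as a further unknown. We obtain a square system with one quadratic equation per vertex and one equation of bidegree $(1,1)$ per edge. For generic lengths its solutions are nonsingular.

The multihomogeneous Bézout theorem bounds their number by $2^NO$, where $O$ counts the orientations of the graph with in-degrees $n_v$. Shearer's inequality gives $O^2\le\prod_v\binom{\deg v}{n_v}$. For every $k$,

$$
\binom kn2^{-k}\le\binom{2n}n4^{-n}\le(\pi n)^{-1/2}.
$$

Hence $O\le2^{nN}(\pi n)^{-(N-n)/4}$, as required.

## 3 Theoretical Results

We state four propositions and deduce the lower bound from them. Appendix A proves them in the same order. Throughout, $m=n-2\ge1$ and $[m]=\{1,\dots,m\}$.

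### 3.1 From Bilinear Systems to Frameworks

A *bilinear system* on a simple bipartite graph with vertex set $V=V_+\sqcup V_-$ has unknowns $\mathbf w_x\in\mathbb R^m$ for $x\in V$. It consists of one equation $\mathbf w_x^\top\mathbf w_y=\gamma_{xy}$ per edge, together with equations of the form $\boldsymbol\ell^\top\mathbf w_x=\beta$. All coefficients are real, and there are $m|V|$ equations in total. Such systems occur in low-rank matrix completion, whose analogy with rigidity was developed by Singer and Cucuringu (2010).

**Proposition 1.** *If a bilinear system on $V$ has $L\ge1$ nonsingular real solutions, then*
$$\liminf_{N\to\infty}M_n(N)^{1/N}\ge2L^{1/|V|}.$$

### 3.2 Real Solutions from a Game

Put $K=4(m+1)$. A *scheme* with $S$ stages consists of:

- a finite simple bipartite graph on $V_+\sqcup V_-$, whose edges are partitioned into matchings $E_1,\dots,E_S$;
- a *ranking* for each edge $e$, that is, a permutation $\pi_e$ of $[m]$, also regarded as a vector in $\mathbb Z^m$;
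- a position $\mathbf a_x\in\mathbb Z^m$ for each vertex.

With $D_s=K^{S-s}$, we require

$$
\mathbf a_y-\mathbf a_x=D_s\,\pi_e\qquad\text{for }e=xy\in E_s,\ x\in V_+,\ y\in V_-. \tag{4}
$$

**The game.** Every vertex starts with the *hand* $A_x=[m]$, and the stages are played in order. At stage $s$, the two hands at the ends of each edge $e\in E_s$ must intersect. Their common element $k$ with the smallest rank $\pi_e(k)$ is removed from exactly one of them. A *play* is a sequence of such choices that completes all the stages.

**The equations.** For $\tau>0$, represent the translations of $\mathbb Z^m$ by

$$
\mathbf T(\mathbf z)=\operatorname{diag}(\tau^{z_1},\dots,\tau^{z_m}).
$$

Substitute $\mathbf w_x=\mathbf T(\mathbf a_x)^{-\top}\mathbf u_x$ on $V_+$ and $\mathbf w_y=\mathbf T(\mathbf a_y)\mathbf u_y$ on $V_-$. The pairing becomes

$$
\mathbf w_x^\top\mathbf w_y=\mathbf u_x^\top\mathbf T(\mathbf a_y-\mathbf a_x)\mathbf u_y. \tag{5}
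$$

Append the homogeneous coordinate $u_{x,m+1}=1$ and set $\pi_e(m+1)=m+1$. Given integers $q_x\ge0$, consider

$$
\sum_{k=1}^{m+1}\tau^{D_s\pi_e(k)}u_{x,k}u_{y,k}=0\qquad(e=xy\in E_s), \tag{6}
$$

$$
\sum_{k=1}^{m+1}k^{\,i}\,u_{x,k}=0\qquad(x\in V,\ 0\le i<q_x). \tag{7}
$$

Suppose the $q_x$ are the final hand sizes of some play. Each edge removes one element, so there are $m|V|$ equations. By (4) and (5), they form a bilinear system in the variables $\mathbf w_x$.

**Proposition 2.** *If $L\ge1$ plays have the same final hand sizes $(q_x)$, then (6)–(7) has at least $L$ nonsingular real solutions for all sufficiently small $\tau>0$.*

The proof degenerates the equations to binomials, as in Viro's method for real solutions (see Sturmfels, 1994).

### 3.3 Growing Schemes by Translation

We now give each vertex a label from a finite set. Let $(\Lambda,A)$ be a random pair consisting of a label and a subset of $[m]$. We say that it *attains* $h$ if there is a sequence of labelled schemes with $|V_+|=|V_-|$, each carrying a random play $\omega$, such that:

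1. $\liminf H(\omega)/|V|\ge h$;
2. on each side, the label and final hand of a uniformly random vertex converge in law to $(\Lambda,A)$.

A scheme without edges shows that the constant hand $A=[m]$ attains $0$. We use two operations on such pairs.

**Revealing.** Replace the label by $\phi(A)$, for a fixed function $\phi$.

**Meeting.** Fix a label $\lambda$ of probability $p>0$, an *active set* $U\subseteq[m]$, and a law on rankings that place $U$ before its complement. If $\Lambda\ne\lambda$, do nothing. If $\Lambda=\lambda$, draw independently a ranking, a fair coin, and a hand $A^*$ with the law of $A$ given $\Lambda=\lambda$.

The meeting *fails* if $A\cap A^*\cap U=\emptyset$. Let $f$ be the probability of failure given $\Lambda=\lambda$. If the meeting does not fail and the coin shows heads, remove the first-ranked element of $A\cap A^*$ from $A$.

**Proposition 3.** *Suppose $(\Lambda,A)$ attains $h$. After revealing, the new pair attains $h-H(\phi(A))$. After a meeting, it attains $h+\frac p2\big(1-f-H_2(f)\big)$.*

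A meeting lowers $\mathbb E|A|$ by $\frac p2(1-f)$. Thus each operation lowers $h+\mathbb E|A|$ by an amount that we call its *cost*:

$$
H(\phi(A))\ \text{ for revealing},\qquad \tfrac p2H_2(f)\ \text{ for a meeting}. \tag{8}
$$

### 3.4 Emptying the Hands

We want to remove almost all elements at small total cost. The difficulty is that small hands seldom intersect. We therefore split $[m]$ into blocks of geometrically decreasing size. While one block is being emptied, the next one prevents failures.

**Proposition 4.** *Starting from $A=[m]$, finitely many operations of total cost $O(\log(m+1))$ lead to a pair with $\mathbb E|A|=O(\log(m+1))$. The implied constants are absolute.*

### 3.5 Completing the Lower Bound

**Theorem.** *There is an absolute constant $C$ such that (1) holds for every $n\ge3$.*

*Proof.* Initially $h+\mathbb E|A|=m$. By Propositions 3 and 4, some pair attains $h=m-C_1\log_2(m+1)$, with $C_1$ absolute. For every $\varepsilon>0$, some scheme therefore has at least $2^{(h-\varepsilon)|V|}$ plays.

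There are at most $(m+1)^{|V|}$ vectors of final hand sizes. Apply Proposition 2 to the most frequent one, then apply Proposition 1, and let $\varepsilon\to0$. This gives

$$
\liminf_{N\to\infty}M_n(N)^{1/N}\ge\frac{2^{h+1}}{m+1}=\frac{2^{n-1}}{(n-1)^{C_1+1}}\ge\frac{2^n}{n^{C_1+2}}.
$$

The upper bound was proved in Section 2.4. $\square$

### 3.6 Implications and Limits

The Bézout base $2^n$ also bounds the growth of the number of complex realisations. The extremal real and complex growth rates therefore differ by at most a factor polynomial in $n$. The upper bound in (1) shows that a polynomial loss from $2^n$ is unavoidable.

The constant $C$ produced by the proof is large, and so are the schemes. The theorem does not improve the known bounds for $n=2,3$, nor does it give the exact growth rate in a fixed dimension.

## 4 Demonstration

A small instance of Proposition 2 can be checked by hand. Take $m=2$ and a hexagon with vertices $0,\dots,5$. Let

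$$E_1=\{01,34\},\qquad E_2=\{12,45\},\qquad E_3=\{23,50\},$$

with all rankings equal to the identity. Then $(D_1,D_2,D_3)=(144,12,1)$. Opposite edges contribute opposite displacements around the cycle, so positions satisfying (4) exist.

Two plays leave one element in every hand, one for each cyclic orientation. The corresponding solutions have the following leading terms.

| Edge $\{i,i+1\}$ removes from | $\mathbf u_0,\mathbf u_3$ | $\mathbf u_1,\mathbf u_4$ | $\mathbf u_2,\mathbf u_5$ |
|---|---|---|---|
| $i+1$ | $(\tau^2,-1)$ | $(-\tau^{142},-1)$ | $(-1,\tau^{12})$ |
| $i$ | $(\tau^{131},-1)$ | $(-\tau^{13},-1)$ | $(-1,\tau)$ |

Both plays end with the same hands, and both solutions have the same limit as $\tau\to0$. Their orders of vanishing distinguish them, because these record the stage at which each element was removed.

## 5 Conclusion

The maximum number of real realisations of a minimally rigid graph in $\mathbb R^n$ grows with base $2^n n^{-\Theta(1)}$ as $n\to\infty$. It remains open whether the polynomial factor has a definite exponent and, if so, what that exponent is.

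## Appendix A: Complete Proofs

### A.1 From Bilinear Systems to Frameworks

**Anchors.** Let $W\subset\mathbb R^n$ consist of $\pm\mathbf e_{n-1}$, $\pm\mathbf e_n$ and the points $(\boldsymbol\ell,0,0)$, for all vectors $\boldsymbol\ell$ in the linear equations. Choose $n$ affinely independent points whose hyperplane misses $W$. Join them to one another and to every anchor in $W$.

This base framework has $\binom n2+n|W|$ bars. Its only infinitesimal motions are isometries: it contains a nondegenerate $n$-simplex, and every further anchor is attached in $n$ independent directions.

**Moving vertices.** Choose $\rho$ larger than every $\|\mathbf w_x\|$ in the $L$ solutions. Join each $x\in V_+$ to $\pm\mathbf e_n$ and each $y\in V_-$ to $\pm\mathbf e_{n-1}$, by bars of length $\sqrt{\rho^2+1}$. These constraints say exactly that

$$
\mathbf p_x=\big(\mathbf w_x,\pm\sqrt{\rho^2-\|\mathbf w_x\|^2},\,0\big),\qquad
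\mathbf p_y=\big(\mathbf w_y,\,0,\pm\sqrt{\rho^2-\|\mathbf w_y\|^2}\big).
$$

For such points, and for $v$ on either side,

$$
\|\mathbf p_x-\mathbf p_y\|^2=2\rho^2-2\mathbf w_x^\top\mathbf w_y,\qquad
\|\mathbf p_v-(\boldsymbol\ell,0,0)\|^2=\rho^2+\|\boldsymbol\ell\|^2-2\boldsymbol\ell^\top\mathbf w_v.
$$

Each equation of the system can therefore be imposed by one bar. Nonsingularity makes the vectors $\boldsymbol\ell$ at any one vertex linearly independent, so no bar is repeated. We have added $n|V|$ bars and found $2^{|V|}L$ placements.

Consider an infinitesimal motion of one of these placements that fixes the base. The first two bars at each vertex keep its velocity tangent to the sphere described above. The remaining bars give the linearised bilinear system, so $\dot{\mathbf w}_v=0$ for all $v$. The square roots are nonzero, and hence $\dot{\mathbf p}_v=0$.

**Repetition.** Following the gluing idea of Borcea and Streinu, attach $k$ copies of the moving part to the same base. For large $N$, take $k=\lfloor(N-n-|W|)/|V|\rfloor$ and add unused anchors to reach $N$ vertices.

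The graph has $nN-\binom{n+1}2$ edges. It has $(2^{|V|}L)^k$ realisations of the same lengths at which (2) is a submersion, so it is minimally rigid. They are pairwise non-congruent, since they are distinct and agree on a base that affinely spans $\mathbb R^n$.

By the submersion property, all of them persist, still non-congruent, under a sufficiently small change to generic lengths. Since $k/N\to1/|V|$, Proposition 1 follows. $\square$

### A.2 Real Solutions from a Game

Fix one of the $L$ plays. Regard $m+1$ as a permanent member of every hand.

**Exponents.** We define integers $\delta_{x,k}$, working backwards through the stages. Put $\delta_{x,k}=0$ if $k$ is never removed from $A_x$.

Suppose that $e=xy\in E_s$ removes $k$ from $A_x$, where $x$ may now lie on either side. Let $l$ be the second-ranked common element of the two hands just before this move. It exists, possibly as $l=m+1$. Define

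$$
\delta_{x,k}=D_s\big(\pi_e(l)-\pi_e(k)\big)+\delta_{x,l}+\delta_{y,l}-\delta_{y,k}. \tag{9}
$$

Since $E_s$ is a matching, the three pairs $(x,l)$, $(y,l)$ and $(y,k)$ survive stage $s$. Their exponents are thus already defined.

We claim that

$$
\tfrac12D_s\le\delta_{x,k}\le(m+1)D_s\qquad\text{if $k$ leaves $A_x$ at stage }s. \tag{10}
$$

By backward induction, every pair surviving stage $s$ has exponent in $[0,D_s/4]$, because $(m+1)D_{s+1}=D_s/4$. Therefore (9) lies between $\frac34D_s$ and $(m+\frac12)D_s$, which proves (10).

**Leading terms.** Substitute $u_{x,k}=\tau^{\delta_{x,k}}z_{x,k}$, with $z_{x,m+1}=1$. In equation (6) for the edge above, the terms $k$ and $l$ have the same exponent of $\tau$, by (9). This exponent is at most $D_s(\pi_e(l)+\frac12)$. Every other term $j$ has a strictly larger exponent:

- If $j$ is common to the two hands before the move, then $\pi_e(j)\ge\pi_e(l)+1$.
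- Otherwise, $j$ left one of them at an earlier stage. By (10), the exponent is then at least $D_{s-1}/2=2(m+1)D_s$.

Divide each equation (6) by its lowest power of $\tau$. The resulting system is polynomial in $(\tau,z)$, and at $\tau=0$ its edge equations are

$$
z_{x,k}z_{y,k}+z_{x,l}z_{y,l}=0. \tag{11}
$$

**Solving at $\tau=0$.** Equations (7) now involve only the $q_x$ variables indexed by the final hand, and the homogeneous coordinate. For $q_x>0$, any $q_x$ columns of their Vandermonde coefficient matrix are independent. They therefore have a unique solution, and none of its entries is zero.

Next solve (11) for $z_{x,k}$, in decreasing order of stages. Each step gives a nonzero real value. In this order the Jacobian is block triangular, with the Vandermonde blocks and the nonzero numbers $z_{y,k}$ on its diagonal.

The implicit function theorem extends this solution to a nonsingular real solution for small $\tau$. For $\tau>0$, the changes of variables and the rescalings of equations are invertible, so it is also a nonsingular solution of the bilinear system.

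**Distinctness.** The coordinate $u_{x,k}$ vanishes to order exactly $\delta_{x,k}$ in $\tau$. The intervals in (10) are disjoint and exclude $0$. The orders of vanishing thus determine every removal and its stage, and hence the play. Different plays consequently give different solutions for all small $\tau>0$. $\square$

### A.3 Growing Schemes by Translation

**Random schemes suffice.** In the definition of attainment, we may use a random labelled scheme $\Gamma$ and replace $H(\omega)$ by $H(\omega\mid\Gamma)$. Here $\Gamma$ takes finitely many values, all with the same number of stages and the same side sizes.

To see this, take the disjoint union of $\lfloor k\,\mathbb P(\Gamma=\gamma)\rfloor$ copies of each value $\gamma$. Play the copies independently, with the conditional laws of $\omega$. As $k\to\infty$, the entropy per vertex and the vertex laws converge to those of the random scheme.

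In what follows, we start from a member of a sequence witnessing $h$, and $o(1)$ refers to that sequence.

**Revealing.** Relabel each vertex by $\phi(A_x)$. This defines a random labelled scheme $\Gamma$ that is a function of $\omega$. Subadditivity and concavity give

$$
H(\Gamma)\le\sum_xH(\phi(A_x))\le|V|\big(H(\phi(A))+o(1)\big).
$$

The claim follows from $H(\omega\mid\Gamma)=H(\omega)-H(\Gamma)$.

**Meeting: the construction.** Pair as many $\lambda$-labelled vertices of $V_+$ as possible with $\lambda$-labelled vertices of $V_-$, uniformly at random. The pairs need not be edges. There are $(p/2+o(1))|V|$ pairs $xy$. Give each an independent ranking $\pi_{xy}$ with the prescribed law, and denote all these choices by $\mathcal R$.

For each $\mathbf z\in\{1,\dots,Z\}^m$, take a copy of the scheme with positions $K\mathbf a_x+\mathbf z$. Play the copies independently of one another and of $\mathcal R$. For each pair $xy$, join $(x,\mathbf z)$ to $(y,\mathbf z')$ at a new stage $S+1$, where

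$$
\mathbf z'=\mathbf z+\pi_{xy}+K(\mathbf a_x-\mathbf a_y),
$$

whenever both copies exist.

Old edges now have displacement $K^{S+1-s}\pi_e$, and new edges have displacement $\pi_{xy}$, so (4) holds. One entry of $\mathbf z'-\mathbf z$ is congruent to $1$ modulo $K$. The new edges thus form a matching between different copies. In particular, the graph is simple and, given $\mathcal R$, the two hands at each new edge are independent.

Take $Z$ so large that only an $o(1)$ fraction of the new edges is lost at the boundary of the box. Delete each new edge whose two hands have no common element in $U$. On each remaining edge, choose the losing end by an independent fair coin.

This gives a random scheme $\Gamma$ on a vertex set $V'$, with a random play $\omega'$. On either side, the partner of a matched vertex is a uniformly random $\lambda$-labelled vertex of the other side, in an independently played copy. The vertex laws therefore converge to the result of the meeting.

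**Meeting: the entropy.** Let $F$ record which edges were deleted. Before deletion there are $(p/2+o(1))|V'|$ new edges, with average failure probability $f+o(1)$. Subadditivity and concavity give

$$
H(F\mid\mathcal R)\le\big(\tfrac p2H_2(f)+o(1)\big)|V'|.
$$

Each surviving edge adds one bit. Since $\mathcal R$ and $F$ determine $\Gamma$,

$$
H(\omega'\mid\Gamma)\ge H(\omega'\mid\mathcal R,F)\ge Z^mH(\omega)-H(F\mid\mathcal R)+\big(\tfrac p2(1-f)-o(1)\big)|V'|.
$$

Dividing by $|V'|=Z^m|V|$ proves Proposition 3. $\square$

### A.4 Emptying the Hands

Partition $[m]$ into blocks by repeatedly taking half of the remaining elements, rounded up. There are at most $1+\log_2m$ blocks. Consecutive sizes $b,b'$ satisfy $b'\ge(b-1)/2$.

We process the blocks in order, stopping when their size falls below a sufficiently large absolute constant $b_*$. At most $2b_*$ elements then remain unprocessed. All estimates below assume $b\ge b_*$.

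Write $B$ for the current block and $B'$ for the next, and put

$$b=|B|,\qquad b'=|B'|,\qquad g=b^{2/3},\qquad Y=|A\cap B|.$$

Every ranking places $B$ first, $B'$ second and the other blocks afterwards, with independent uniform orders inside the blocks. Labels depend only on sizes of intersections with blocks. Given the label, the law of $A$ is therefore always invariant under permutations within blocks. In particular, in any meeting, with $Y^*=|A^*\cap B|$,

$$
\mathbb P\big(A\cap A^*\cap B=\emptyset\mid Y,Y^*\big)\le(1-Y/b)^{Y^*}\le e^{-YY^*/b}. \tag{12}
$$

**Lemma.** *Suppose that, given the label $\lambda$, we have $Y\in[y,y+\sqrt b)$ with $y\le2g$. After $\lfloor b/5\rfloor$ meetings for $\lambda$ with active set $B\cup B'$, the conditional mean of $Y$ is at most $313$.*

*Proof.* Work conditionally on $\lambda$. Let $Y_s$ be the value after $s$ meetings, and let $\mu_s=\mathbb EY_s$. By (12),

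$$
\mu_s-\mu_{s+1}\ge\tfrac12\,\mathbb E\big[1-e^{-Y_sY_s^*/b}\big], \tag{13}
$$

where $Y_s^*$ is an independent copy of $Y_s$. If $\mathbb P(Y_s\ge\sqrt b)\ge\frac12$, the right side exceeds $1/13$. Since $\mu_0\le3g$, there is an $s_0\le39g$ with

$$
\mathbb P(Y_{s_0}<\sqrt b)>\tfrac12. \tag{14}
$$

Let $\theta_s(j)$ be half the probability that the partner's hand in meeting $s+1$ intersects a fixed $j$-element subset of $B$. By symmetry it depends only on $s$ and $j$, and it is nondecreasing in $j$. The process can be written as

$$Y_{s+1}=Y_s-\mathbf 1[\xi_s\le\theta_s(Y_s)],$$

with independent uniform variables $\xi_s\in(0,1)$.

For fixed $\xi_s$, this update is a $1$-Lipschitz function of the integer $Y_s$. Hence $Y_{s_0}$ is $1$-Lipschitz in $Y_0$ and changes by at most $1$ when one $\xi_s$ changes. Since $Y_0$ lies in an interval of length $\sqrt b$, McDiarmid's inequality, applied given $Y_0$, yields

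$$
\mathbb P\big(|Y_{s_0}-\mu_{s_0}|>2\sqrt b\big)\le2e^{-b^{1/3}/20}\le1/b.
$$

Together with (14), this gives $\mu_{s_0}\le3\sqrt b$. Therefore $\mathbb P(Y_s>5\sqrt b)\le1/b$ for all $s\ge s_0$. As $Y_s\le b$, that event contributes at most $1$ to $\mu_s$.

Using $1-e^{-t}\ge t/26$ on $[0,25]$ in (13), we obtain

$$
\mu_s-\mu_{s+1}\ge\frac{(\mu_s-1)_+^2}{52\,b}\qquad(s\ge s_0).
$$

While the mean exceeds $1$, each meeting thus increases $1/(\mu_s-1)$ by at least $1/(52b)$. At least $b/6$ meetings remain after $s_0$, so the final mean is at most $1+312$. $\square$

**Processing one block.** We maintain the following invariant at the start of each block:

$$
\text{all later blocks lie in }A,\qquad Y>b/2,\qquad\operatorname{Var}Y\le1200\,b. \tag{15}
$$

It holds for the first block. We perform four steps.

*Step 1.* Reveal $\lfloor Y/\sqrt b\rfloor$. Its variance is bounded by (15), so the cost is $O(1)$.

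*Step 2.* For the label corresponding to $Y\in[y,y+\sqrt b)$, hold $t=2\lceil y-g\rceil$ meetings with active set $B$. Do this for every label. Note that $0<t\le2b$.

Let $Y_0$ be the initial value of $Y$, and let $X$ be the number of heads, including those in failed meetings. Then

$$
|Y_0-t/2-g|\le\sqrt b+1,\qquad\mathbb P\big(|X-t/2|>g/3\big)\le2e^{-b^{1/3}/9}.
$$

Outside the latter event, $Y\ge Y_0-X\ge g/2$ throughout the step. By (12), each meeting fails with probability at most

$$4e^{-b^{1/3}/9}+e^{-b^{1/3}/4}\le b^{-4}.$$

The total cost, summed over labels, is at most $bH_2(b^{-4})\le1$.

With probability at least $1-2b^{-3}$, none of the $t$ meetings fails, and the step ends with the value $Y_0-X$. Hence the value $Y_{\rm mid}$ after this step satisfies

$$
\mathbb E(Y_{\rm mid}-g)^2\le2b,\qquad\mathbb P(Y_{\rm mid}>2g)\le1/b. \tag{16}
$$

*Step 3.* Reveal $\lfloor Y_{\rm mid}/\sqrt b\rfloor$. By (16), the cost is $O(1)$.

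*Step 4.* For every label, hold $\lfloor b/5\rfloor$ meetings with active set $B\cup B'$. Since $b/5<b'/2$, every hand keeps more than half of $B'$. No meeting can fail, so the cost is zero.

By the lemma and (16), the final value $Y_{\rm end}$ satisfies $\mathbb EY_{\rm end}\le314$. Consequently $\mathbb EY_{\rm end}^2\le314b$.

**Restoring the invariant.** Blocks after $B'$ are untouched, and $|A\cap B'|>b'/2$. Each head in Step 4 removes exactly one element of $B\cup B'$. If $X'$ counts these heads, then

$$
|A\cap B'|=b'-X'+Y_{\rm mid}-Y_{\rm end}.
$$

The standard deviation of this quantity is at most $\sqrt{b/20}+\sqrt{2b}+\sqrt{314b}\le20\sqrt b$. Since $b\le3b'$, invariant (15) holds for $B'$.

Each processed block costs $O(1)$ and leaves at most $314$ elements in the hand on average. There are $O(\log(m+1))$ blocks, and at most $2b_*$ unprocessed elements. This proves Proposition 4. $\square$
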